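\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gap}{\operatorname{gap}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{The Price of Inheritance in Adaptive Discretization for Episodic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive $Q$-learning (Sinclair, Banerjee and Yu, 2019) refines a partition of the state-action space online, and starts each new cell from its parent's estimate and visit count. This copying is known to invalidate a step of the original regret analysis. We show that it harms the algorithm itself, and determine by how much. On the $d$-dimensional unit cube, the worst-case regret over $K$ episodes of length $H$ is
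\[
K\inf_{p\ge d+2}\big(\Lambda(p)^H/K\big)^{1/p}
\]
up to factors $e^{o(H)}\operatorname{polylog}(K)$, where $\Lambda(p)>1$ is an explicit constant from a weighted Hardy inequality. In particular, the published bound $\tilde O(H^{5/2}K^{(d+1)/(d+2)})$ does not hold for this algorithm. Its regret can be $K^{1-o(1)}$ with $H=O(\log K)$, and the factor in front of $K^{(d+1)/(d+2)}$ remains exponential in $H$ for large $K$. The hard instance is deterministic, and its actions do not affect the state. Dividing the count among the children, with one extra bonus at each split, restores the published rate.
\end{abstract}

\newpage
\setcounter{tocdepth}{2}
\tableofcontents
\newpage

\section{Introduction}

A reinforcement learning agent in a continuous space has to decide how finely to represent it. Adaptive $Q$-learning, due to Sinclair, Banerjee and Yu~\cite{SBY19}, lets the data decide. It keeps one optimistic $Q$-value per cell of a partition, and splits a cell once it has been visited often enough. The children \emph{inherit} the parent's estimate and visit count, so refinement discards nothing that has been learned.

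Inheritance copies errors too. In tabular optimistic $Q$-learning~\cite{Jin18}, an overestimate at step $h+1$ enters the later estimates at step $h$ with total weight $1+1/H$. Over a whole episode, errors therefore grow by at most a constant factor. When a cell splits, however, a recent overestimate passes to every child, and each child has to unlearn it separately. Cao and Krishnamurthy~\cite{CK20} reported that this breaks the analysis, and they changed the algorithm to avoid it.

A gap in the proof need not be a defect of the algorithm. Splits are rare, only about a $1/H$ fraction of a cell's samples are recent enough to matter, and averaging cannot increase the largest error. So we ask:
\begin{center}
\textit{What is the worst-case regret of Adaptive $Q$-learning with inheritance?}
\end{center}

\subsection{Our Contributions}

We answer this question on the unit cube with the dyadic partition, which is the implementation used in the experiments of~\cite{SBY19}. Let $d$ be the dimension of the state-action space, so that a cell has $m=2^d$ children. For $p>1$ define
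\begin{equation}\label{eq:Lambda}
\Lambda(p)=\max_{0\le\mu\le1}\,(1-\mu+\mu m)\big(1-\mu+\mu m^{-1/(p-1)}\big)^{p-1},
\end{equation}
and put
\begin{equation}\label{eq:Phi}
\Phi(H,K)=K\inf_{p\ge d+2}\big(\Lambda(p)^H/K\big)^{1/p}.
\end{equation}
Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the worst-case regret is $\Phi(H,K)$, up to factors $e^{o(H)}\operatorname{polylog}(K)$. Three consequences follow.
\begin{itemize}
\item The regret can be $Ke^{-o(H)}$ until $K$ reaches $\Lambda(\infty)^H$, where $\Lambda(\infty)=\lim_{p\to\infty}\Lambda(p)>1$. This disproves Theorem~4.1 of~\cite{SBY19}, already on $[0,1)^2$.
\item For large $K$ the rate is $\Lambda(d+2)^{H/(d+2)}K^{(d+1)/(d+2)}$. The exponential factor multiplies the leading term, so it is not a burn-in cost.
\item The exponent of $K$ stated in~\cite{SBY19} is correct for every fixed $H\ge4m^2$.
\end{itemize}
Table~\ref{tab:constants} gives the two bases. We also identify the cause. The children may keep the parent's estimate, plus one bonus, provided that they share its count (Theorem~\ref{thm:repair}).

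\begin{table}[h]
\centering
\begin{tabular}{l|cccc}
$d$ & 2 & 3 & 4 & 8\\ \hline
$\Lambda(\infty)$ & 1.26 & 1.67 & 2.39 & 17.3\\
$\Lambda(d+2)^{1/(d+2)}$ & 1.08 & 1.13 & 1.19 & 1.36
\end{tabular}
\caption{Growth per step of the length of the nearly linear phase, and of the eventual regret.}
\label{tab:constants}
\end{table}

\subsection{Related Work}

\textbf{Model-free learning.} The learning rate and bonus come from Jin et al.~\cite{Jin18}. Song and Sun~\cite{SS19} obtain regret $\tilde O(H^{5/2}K^{(d+1)/(d+2)})$ on a fixed net, and Dong et al.~\cite{DVZ19} treat general fixed aggregations. These papers use the rate $(H+1)/(H+t)$ because the rate $1/t$ can propagate errors exponentially. Our lower bound holds in spite of that choice.

\smallskip
\textbf{Adaptive partitioning.} Adaptive $Q$-learning extends zooming algorithms for bandits~\cite{KSU19,Sli14}, in which estimates are not fed into other estimates. The closest work to ours is the corrected version of~\cite{CK20}, which identifies the repeated counting of inherited samples. It removes inheritance, adds a buffering phase, and proves a zooming-dimension bound for the new algorithm. Touati et al.~\cite{TTB20} start each new cell from scratch. They also note a missing union bound in~\cite{SBY19}, so we prove the concentration estimates that we need. The later paper~\cite{SBY23} states a zooming-dimension bound with the factor $H^{5/2}$ for a tree-based version; our theorems concern the rule of~\cite{SBY19}. We know of no earlier counterexample to that rule's guarantee, and of no upper bound for it that accounts for the repeated counting.

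\smallskip
\textbf{Weighted inequalities and positivity.} Expression~\eqref{eq:Lambda} is Muckenhoupt's $A_p$ constant~\cite{Muc72} for a weight that jumps from $1$ to $m$. Our lower bound uses P\'olya's positivity theorem~\cite{Pol28} to turn inequalities between power sums into an exact conversion. That step is in the spirit of catalytic majorization~\cite{AN08,Tur07} and of the local-to-global positivity principle in~\cite{EMT03}.

\subsection{Outline of the paper}

Sections~\ref{sec:prelim} and~\ref{sec:alg} fix the model and the algorithm. Section~\ref{sec:results} states the bounds, and Section~\ref{sec:sketch} explains why they match. Section~\ref{sec:discussion} gives the repair and the limits of the results. The appendices contain complete proofs.

\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{SBY19}. An MDP has states $\S$, actions $\A$, horizon $H$, kernels $\mathbb P_h(\cdot\mid x,a)$ and deterministic rewards $r_h(x,a)\in[0,1]$. In episode $k\in[K]$ the agent follows a policy $\pi^k$ from an initial state $x_1^k$ chosen by an adversary, and visits the pairs $(x_h^k,a_h^k)$.

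\subsection{Bellman Equations}

The optimal values satisfy $V^\star_{H+1}=0$ and
\[
Q_h^\star(x,a)=r_h(x,a)+\E[V^\star_{h+1}(x')\mid x,a],\qquad V_h^\star(x)=\sup_a Q_h^\star(x,a).
\]
With $V^\pi$ the value of a policy $\pi$, the regret is $R(K)=\sum_{k\le K}(V_1^\star-V_1^{\pi^k})(x_1^k)$. We write $\gap_h^k=V_h^\star(x_h^k)-Q_h^\star(x_h^k,a_h^k)$.

\subsection{Assumptions}

\begin{assumption}\label{as:cube}
$\S=[0,1)^{d_S}$ and $\A=[0,1)^{d_A}$ with $d_S,d_A\ge1$, and $\S\times\A$ carries the sup metric.
\end{assumption}
\begin{assumption}\label{as:lip}
Every $Q_h^\star$ is $L$-Lipschitz.
\end{assumption}
Both assumptions are in force throughout. We set $d=d_S+d_A$, $m=2^d$ and $\iota=\log(4HK/\delta)$, where $\delta\in(0,1)$. Unless stated otherwise, $C$ denotes a constant that depends only on the dimensions and may change from line to line.

\subsection{The Amplification Constant}

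\begin{lemma}\label{lem:Lambda}
\begin{enumerate}
\item $\log\Lambda$ is convex and nonincreasing on $(1,\infty)$, $\Lambda\le m$, and
\[
\Lambda(\infty)=\max_{0\le\mu\le1}(1-\mu+\mu m)m^{-\mu}>1.
\]
\item Let $p>1$, $q=p-1$ and $\phi(z)=pz^q-qz^p$. There are $0<z_-<1<z_+$ with
\[
z_+^q=mz_-^q,\qquad \phi(z_-)=\phi(z_+)=1/\Lambda(p),\qquad \phi\ge1/\Lambda(p)\text{ on }[z_-,z_+].
\]
\end{enumerate}
\end{lemma}

\section{Algorithm}\label{sec:alg}

A dyadic cube of \emph{depth} $\ell$ has side $2^{-\ell}$. For each step $h$, Algorithm~\ref{alg} keeps a partition of $\S\times\A$ into dyadic cubes, called \emph{leaves}. A leaf $B$ stores an estimate $\Q_h(B)$ and a count $n_h(B)$. It is \emph{relevant} to $x$ if it contains $(x,a)$ for some $a$. Put $\V_{H+1}=0$ and
\[
\V_h(x)=\min\Big\{H,\max_{B\text{ relevant to }x}\Q_h(B)\Big\},\qquad
\alpha_t=\frac{H+1}{H+t},\qquad b(t)=\frac{\beta}{\sqrt t}.
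\]
The choice in~\cite{SBY19} is $\beta=2\sqrt{H^3\iota}+4L$. We keep $\beta$ as a parameter, since it is tuned in practice. Ties are broken by any fixed order on dyadic cubes, and the action within a leaf is chosen by any deterministic rule.\footnote{Algorithm~\ref{alg} is also a literal instance of the ball-based pseudocode in~\cite{SBY19}. Let the distance between two distinct points be half the side of the smallest dyadic cube containing both, and take $d_{max}=1$. Open balls of radius $2^{-\ell}$ are then the cubes of depth $\ell$, and every net used in a split produces exactly the $m$ children. Functions that are $L$-Lipschitz for the sup metric are $2L$-Lipschitz for this one.}

\begin{algorithm}[h]
\caption{Adaptive $Q$-learning~\cite{SBY19} on the dyadic partition}\label{alg}
\begin{algorithmic}[1]
\State For each $h$, start with the single leaf $\S\times\A$, with estimate $H$ and count $0$
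\For{episodes $k=1,\dots,K$ and steps $h=1,\dots,H$}
\State Select the leaf $B$ relevant to $x_h^k$ with the largest $\Q_h(B)$
\State Play $a_h^k$ with $(x_h^k,a_h^k)\in B$, and observe $r_h^k$ and $x_{h+1}^k$
\State $t\gets n_h(B)+1$ and $n_h(B)\gets t$
\State $\Q_h(B)\gets(1-\alpha_t)\Q_h(B)+\alpha_t\big(r_h^k+\V_{h+1}(x_{h+1}^k)+b(t)\big)$
\If{$t=4^{\operatorname{depth}(B)}$}
\State Replace $B$ by its $m$ children, each with estimate $\Q_h(B)$ and count $t$ \label{line:split}
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

A superscript $k$ refers to the start of episode $k$, and $n_h^k$ is the count of the leaf then selected at step $h$. The \emph{history} of a leaf with count $t$ consists of the $t$ updates made to it and its ancestors, indexed by $i=1,\dots,t$. The update of index $i$ is made to a cube of side at most $1/\sqrt i$. Its weight in the current estimate is $\alpha_t^i=\alpha_i\prod_{i<j\le t}(1-\alpha_j)$.

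\begin{lemma}[Lemma 4.1 of~\cite{Jin18}]\label{lem:lr}
For $t\ge1$, $\sum_{i\le t}\alpha_t^i=1$ and $1/\sqrt t\le\sum_{i\le t}\alpha_t^i/\sqrt i\le2/\sqrt t$. For $i\ge1$, $\sum_{t\ge i}\alpha_t^i=1+1/H$.
\end{lemma}
We also have $\alpha_t^i\le\alpha_t$, because $\alpha_t^{i+1}/\alpha_t^i=(H+i)/i$.

\section{Performance Guarantees}\label{sec:results}

\subsection{Worst-Case Regret Guarantees}

\begin{theorem}\label{thm:upper}
Let $H\ge4m^2$ and $\beta\ge2\sqrt{H^3\iota}+L$. For any sequence of initial states, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
R(K)\le C\,H^{5/2}\beta\log(2K)\,\Phi(H,K).
\]
\end{theorem}

\subsection{Lower Bounds}

The hard MDP is the same at every step. Let $x^{(1)}$ be the first coordinate of $x$, let $J=\lceil\log_4K\rceil+2$, and set
\begin{equation}\label{eq:mdp}
r(x,a)=1-\min\big\{\|a\|_\infty,\ (3-4x^{(1)})_+\big\},\qquad x_{h+1}=2^Jx_h \bmod 1,
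\end{equation}
where the transition acts coordinatewise. The action $0$ is always optimal, and $Q_h^\star=r+H-h$ is $4$-Lipschitz.

\begin{theorem}\label{thm:lower}
For every $\eta>0$ there is $H_0$, depending only on $\eta$ and the dimensions, with the following property. For all $H\ge H_0$, $K\ge1$ and $\beta\ge4$, there is a fixed sequence of initial states for which Algorithm~\ref{alg} on the MDP~\eqref{eq:mdp} satisfies
\[
R(K)\ge e^{-\eta H}\beta^{-(d+14)}\,\Phi(H,K)-1.
\]
\end{theorem}

\subsection{Regimes of the Regret}

Let $p_0=d+2$, and let $p\mapsto\kappa_0-p\vartheta_0$ be a supporting line of $\log\Lambda$ at $p_0$. By Lemma~\ref{lem:Lambda}, $\vartheta_0\ge0$ and $\kappa_0>0$.

\begin{corollary}
Fix $L\ge4$ and $\delta$, and use the bonus of~\cite{SBY19}. As $H\to\infty$, the best regret bound that holds with probability $1-\delta$ on every instance is $\Phi(H,K)$, up to factors $e^{o(H)}\operatorname{polylog}(K)$ and uniformly in $K$, apart from the additive $1$ in Theorem~\ref{thm:lower}. Moreover:
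\begin{enumerate}
\item $\Phi(H,K)=K$ if and only if $K\le\Lambda(\infty)^H$.
\item $\Phi(H,K)=\Lambda(d+2)^{H/(d+2)}K^{(d+1)/(d+2)}$ if $K\ge e^{\kappa_0H}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first assertion combines the two theorems. Item~1 holds because $\Lambda(p)$ decreases to $\Lambda(\infty)$ and the terms in~\eqref{eq:Phi} tend to $1$. For item~2, let $\kappa=(\log K)/H\ge\kappa_0$. For $p\ge p_0$,
\[
\frac{\log\Lambda(p)-\kappa}{p}\ge\frac{\kappa_0-\kappa}{p}-\vartheta_0\ge\frac{\kappa_0-\kappa}{p_0}-\vartheta_0=\frac{\log\Lambda(p_0)-\kappa}{p_0}.\qedhere
\]
\end{proof}

For $K=\lfloor\Lambda(\infty)^H\rfloor$ the regret is thus $K^{1-o(1)}$, whereas Theorem~4.1 of~\cite{SBY19} would bound it by $K^{(d+1)/(d+2)+o(1)}$. On the unit square this corresponds to $H\approx4.3\log K$.

\section{Proof Sketch}\label{sec:sketch}

Let $e_h^k=(\V_h^k-V_h^\star)(x_h^k)$. We regard step $h$ as a filter with \emph{input} $e_{h+1}^k$ and \emph{output} $e_h^k$.

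\begin{definition}\label{def:filter}
Fix a step and inputs $u_1,\dots,u_K$. Give each leaf a number $y(B)$, which is $0$ at the root and is copied to the children at a split. When $B$ receives an update of index $t$ in episode $k$, replace its value $y_k$ by $y_k^+=(1-\alpha_t)y_k+\alpha_tu_k$.
\end{definition}

With $u_k=e_{h+1}^k$, the error of $\Q_h(B)$ is $y(B)+O(\beta/\sqrt{n_h(B)})$. Without splits, the last part of Lemma~\ref{lem:lr} bounds the $\ell_1$ norm of the filter by $1+1/H$. The proof of Lemma~5.2 in~\cite{SBY19} uses this bound in the presence of splits, where the series in Lemma~\ref{lem:lr} is traversed once for every branch. We replace it by a Hardy-type inequality on the partition tree.

\begin{lemma}\label{lem:hardy}
Let $p>1$ and $H\ge4m^2$. For any sequence of selected leaves and any inputs $u_k\ge0$,
\[
\sum_{k=1}^K(y_k^+)^p\le\frac{\Lambda(p)}{1-2m^2/H}\sum_{k=1}^Ku_k^p.
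\]
\end{lemma}

For $p\ge d+2$, the $\ell_p$ norm of the bonuses is $O(\beta\log 2K)$. Iterating Lemma~\ref{lem:hardy} over the steps and applying H\"older's inequality gives Theorem~\ref{thm:upper}.

To see why the constant is sharp, measure time $s$ near a split in units of $1/\alpha_t$ visits. The filter becomes $y'=u-y$, and time after the split counts $m$ times. Feed it $u=z_+y$ before the split and $u=z_-y$ afterwards. Then $y$ rises and falls exponentially. If it peaks at $1$, the weighted integrals satisfy
\begin{equation}\label{eq:extremal}
p\int y^p=\frac1{z_+-1}+\frac m{1-z_-},\qquad
p\int u^p=\frac{z_+^p}{z_+-1}+\frac{mz_-^p}{1-z_-}.
\end{equation}
Since $z^p=\phi(z)+pz^q(z-1)$ and $z_+^q=mz_-^q$, the ratio of these two quantities is exactly $\Lambda(p)$.

This calculation concerns one step, and its output does not have the shape required of the next input. Using P\'olya's theorem, we construct a finite distribution of error sizes that reproduces itself. One step turns it into $g$ times as many errors, each $\theta$ times as large. The only obstructions are the $\ell_p$ inequalities. We therefore call $(g,\theta)$ \emph{feasible} if $g>1$, $0<\theta<1$ and $\sup_{p>1}g\theta^p/\Lambda(p)<1$.

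\begin{proposition}\label{prop:amp}
Let $(g,\theta)$ be feasible with $g\theta^2\ge1$. There are $C$ and $H_0$, depending only on $g$, $\theta$ and the dimensions, with the following property. Let $H\ge H_0$, $\beta\ge4$, $M\ge H^5$ and $\Gamma=2(\beta+2H+2)$. If $K\ge C\Gamma^{d+9}Mg^H$, then some fixed sequence of initial states in~\eqref{eq:mdp} gives
\[
R(K)\ge C^{-1}\,Mg^H\cdot(HM)^{-1/(d+2)}\theta^H.
\]
\end{proposition}

The algorithm's own bonuses at step $H$ supply the first $M$ errors. Steps $H-1,\dots,2$ amplify them. At step $1$ they keep a suboptimal action in use. The adversary cannot choose actions, so it inserts extra episodes that lower the estimates of unwanted leaves, and we show that these cost only a polynomial factor. Optimizing over $(g,\theta)$ gives Theorem~\ref{thm:lower}.

\section{Discussion and Extensions}\label{sec:discussion}

A leaf with count $t$ needs about $t/H$ visits to forget an error. Copying the count multiplies the total forgetting time by $m$, which suggests dividing it instead.

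\begin{theorem}\label{thm:repair}
Change line~\ref{line:split} of Algorithm~\ref{alg} so that each child gets the count $s=\lfloor t/m\rfloor$ and the estimate $\Q_h(B)+b(\max\{s,1\})$. Let $H\ge1$ and $\beta\ge2\sqrt{H^3\iota}+L$. Then for any sequence of initial states, with probability at least $1-\delta$,
\[
R(K)\le C\,H\beta\,K^{(d+1)/(d+2)}.
\]
\end{theorem}

Other algorithms already attain this rate~\cite{SS19,TTB20}. The theorem shows that it is compatible with inherited estimates, and needs no buffer or extra storage.

The lower bound has two limitations. It is asymptotic in $H$, so it says nothing against the experiments of~\cite{SBY19}, which have $H=5$. It also uses adversarial initial states and strongly expanding dynamics. Both are permitted by the hypotheses of Theorem~4.1 in~\cite{SBY19}, but the construction does not cover independent initial states, or dynamics with a Lipschitz constant independent of $K$.

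\section{Conclusion}

We determined the worst-case regret of Adaptive $Q$-learning on the unit cube, up to factors subexponential in $H$ and polylogarithmic in $K$. Copying counts makes the regret exponential in the horizon, at a rate given by a sharp weighted inequality. It remains open whether the loss persists under independent initial states or uniformly Lipschitz dynamics, and whether the factor $e^{o(H)}$ can be made polynomial.

\newpage
\appendix

\section{Notation Table}

\begin{center}
\begin{tabular}{l|l}
\textbf{Symbol} & \textbf{Definition}\\ \hline
$d,\ m,\ p_0$ & Dimension, number of children $2^d$, and $d+2$\\
$\beta,\ \iota,\ \Gamma$ & Bonus constant, $\log(4HK/\delta)$, and $2(\beta+2H+2)$\\
$\Lambda,\ \Phi$ & Amplification constant~\eqref{eq:Lambda} and regret rate~\eqref{eq:Phi}\\
$q,\ \phi,\ z_\pm$ & Quantities from Lemma~\ref{lem:Lambda}\\
$e_{h+1}^k,\ e_h^k$ & Input and output of step $h$ in episode $k$\\
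$y_k,\ y_k^+$ & Filter value before and after an update\\
$g,\ \theta$ & Factors by which one step changes the number and size of errors
\end{tabular}
\end{center}

\section{Proof Details for the Upper Bound}

\subsection{Required Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:Lambda}]
Fix $\mu$. The function $\psi(s)=\log(1-\mu+\mu m^{-s})$ is convex and $\psi(0)=0$. Hence $q\psi(1/q)$ is convex and nonincreasing in $q>0$, with limit $-\mu\log m$. Taking the maximum over $\mu$ preserves convexity and monotonicity, and commutes with the limit by Dini's theorem. The second factor in~\eqref{eq:Lambda} is at most $1$, so $\Lambda\le m$. The strict AM--GM inequality gives $\Lambda(\infty)>1$.

The function $\phi$ increases on $[0,1]$ from $0$ to $1$ and then decreases. Put $\rho=m^{1/q}$. Then $\phi(\rho z)-\phi(z)$ is positive at $z=1/\rho$ and negative at $z=1$. Let $z_-$ be a zero between these points, let $z_+=\rho z_-$, and write $\phi_0=\phi(z_\pm)>0$. Let $Z$ equal $z_-$ with probability $\mu$ and $z_+$ otherwise. Since $\phi_0Z^{-q}=p-qZ$, the expression maximized in~\eqref{eq:Lambda} is
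\[
\E[Z^{-q}]\,(\E Z)^q=\phi(\E Z)/\phi_0.
\]
Its maximum is $1/\phi_0$, attained when $\E Z=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hardy}]
Define a weight $P$ on counts. Put $P(0)=0$. On $[T/4,T)$, where $T=4^\ell$ and $\ell\ge1$, let $P$ be the affine function with value $z_-^qT/4$ at $T/4$ and limit $z_+^qT$ at $T$. Its slope is at most $2m$, because $z_+^q\le m$. For each $n$ there is $z\in[z_-,z_+]$ with $P(n)=z^qn$.

Suppose a leaf with count $n$ is selected. If it does not split, its new weight is at most $P(n)+2m$. If it splits, at $n+1=T$, its children have total weight $mz_-^qT=z_+^qT\le P(n)+2m$. So the potential $\Psi=\frac1{H+1}\sum_BP(n_h(B))\,y(B)^p$, summed over the leaves, increases in episode $k$ by at most
\begin{equation}\label{eq:pot}
\frac{P(n)}{H+1}\big((y_k^+)^p-y_k^p\big)+\frac{2m}{H+1}(y_k^+)^p.
\end{equation}
The update can be written as $u_k=y_k^++\frac n{H+1}(y_k^+-y_k)$. Bound $u\mapsto u^p$ below by its tangent at $zy_k^+$, and then use convexity once more:
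\begin{align*}
u_k^p\ge p(zy_k^+)^qu_k-q(zy_k^+)^p
&=\phi(z)(y_k^+)^p+\frac{P(n)}{H+1}\,p\,(y_k^+)^q(y_k^+-y_k)\\
&\ge\frac{(y_k^+)^p}{\Lambda(p)}+\frac{P(n)}{H+1}\big((y_k^+)^p-y_k^p\big).
\end{align*}
Thus~\eqref{eq:pot} is at most $u_k^p-(1/\Lambda(p)-2m/H)(y_k^+)^p$. The potential starts at $0$ and stays nonnegative. Sum over $k$ and use $\Lambda(p)\le m$.
\end{proof}

For an update of index $i$ made in episode $k_i$ at step $h$, put
\[
\xi_i=V^\star_{h+1}(x_{h+1}^{k_i})-\E[V^\star_{h+1}(x')\mid x_h^{k_i},a_h^{k_i}].
\]
The next lemma applies to Algorithm~\ref{alg} and to the variant in Theorem~\ref{thm:repair}.

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
\item $R(K)\le\sum_{k,h}\gap_h^k+H^2\sqrt{K\iota}$.
\item For every step, every cube $B$ and every count $t$ that it reaches, the set $I$ of indices $i\le t$ of the updates made to $B$ itself satisfies
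\[
\Big|\sum_{i\in I}\alpha_t^i\xi_i\Big|\le H\Big(\iota\sum_{i\in I}(\alpha_t^i)^2\Big)^{1/2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By the Bellman equations, the regret of episode $k$ is the conditional mean of $\sum_h\gap_h^k\in[0,H^2]$ given the past and $x_1^k$. By the Azuma--Hoeffding inequality, item~1 fails with probability at most $e^{-2\iota}\le\delta/2$.

At each step, number the cubes in the order of their first selection. Fix a step, a number $j\le K$ and a count $t\le K$. The $j$th cube and its initial count are known before its first transition is drawn. Its updates therefore give martingale differences with predictable weights, padded with zeros if the run ends. Each $\xi_i$ has conditional range of length at most $H$. So item~2 fails for this triple with probability at most $2e^{-2\iota}$. Finally, $2HK^2e^{-2\iota}\le\delta/2$.
\end{proof}

By homogeneity, item~2 remains true when $\alpha_t^i$ is replaced by $\alpha_{t'}^i$ for any $t'\ge t$.

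\begin{lemma}\label{lem:sandwich}
Assume the hypotheses of Theorem~\ref{thm:upper} and the event of Lemma~\ref{lem:conc}. Run the filter of step $h$ with $u_k=e_{h+1}^k$. Every leaf $B$ with count $t\ge1$ satisfies
\[
0\le\Q_h(B)-Q_h^\star(x,a)-y(B)\le4\beta/\sqrt t\qquad\text{for all }(x,a)\in B.
\]
Moreover, $e_h^k\ge0$ for all $h$ and $k$.
\end{lemma}
\begin{proof}
Expanding the updates shows that the middle expression equals
\begin{equation}\label{eq:expand}
\sum_{i\le t}\alpha_t^i\big(\xi_i+b(i)+Q_h^\star(x_h^{k_i},a_h^{k_i})-Q_h^\star(x,a)\big).
\end{equation}
The difference of $Q^\star$-values is at most $L/\sqrt i$ in absolute value.

Let $\pi_j$ be the total weight $\sum\alpha_t^i$ of the updates made at depth $j$, and let $\ell$ be the depth of the last update. Since $H\ge64$, every $s\ge1$ satisfies $\sum_{s<i\le4s}\alpha_i\ge3(H+1)/(H+4)>\log16$. Hence $\pi_{\ell-1-j}\le16^{-j}$ for $j\ge1$, and $\sum_j\sqrt{\pi_j}\le\sqrt2+1/3$. Applying Lemma~\ref{lem:conc} at each depth and using $\alpha_t^i\le\alpha_t$ gives
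\[
\Big|\sum_{i\le t}\alpha_t^i\xi_i\Big|\le H\sqrt{\iota\alpha_t}\sum_j\sqrt{\pi_j}\le2\sqrt{H^3\iota/t}.
\]
By Lemma~\ref{lem:lr}, \eqref{eq:expand} is at least $(\beta-L-2\sqrt{H^3\iota})/\sqrt t\ge0$ and at most $(2\beta+2L+2\sqrt{H^3\iota})/\sqrt t\le4\beta/\sqrt t$.

If all inputs of step $h$ are nonnegative, then $y\ge0$, so $\Q_h\ge Q_h^\star$ on every leaf and $\V_h\ge V_h^\star$. The initial estimate $H$ is also optimistic. Backward induction on $h$ completes the proof.
\end{proof}

\subsection{Regret Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the event of Lemma~\ref{lem:conc}, and put
\[
\bar e_h^k=e_h^k+\gap_h^k=\V_h^k(x_h^k)-Q_h^\star(x_h^k,a_h^k)\in[0,H],\qquad \bar e_{H+1}^k=0.
\]
If $n_h^k\ge H(H+1)$, then $y_k\le(1+(H+1)/n_h^k)\,y_k^+\le(1+1/H)y_k^+$. Otherwise $\bar e_h^k\le H\le2H^2/\sqrt{n_h^k+1}$. In both cases Lemma~\ref{lem:sandwich} yields
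\[
\bar e_h^k\le(1+1/H)\,y_k^++C(\beta+H^2)/\sqrt{n_h^k+1}.
\]
Fix $p\ge d+2$. There are $2^{d\ell}$ cubes of depth $\ell\ge1$. Each is selected at most $4^\ell$ times, always with count at least $4^{\ell-1}$. So each depth contributes at most $2^{d+2}$ to $\sum_k(n_h^k+1)^{-p/2}$, and there are $O(\log 2K)$ depths. Taking $\ell_p$ norms over $k$ and applying Lemma~\ref{lem:hardy},
\[
\|\bar e_h\|_p\le\lambda\|\bar e_{h+1}\|_p+C(\beta+H^2)\log(2K),\qquad
\lambda=\Big(1+\frac1H\Big)\Big(\frac{\Lambda(p)}{1-2m^2/H}\Big)^{1/p}.
\]
Here $1\le\lambda^H\le e^{1+m^2}\Lambda(p)^{H/p}$. Unrolling the recursion and using H\"older's inequality,
\[
\sum_{k,h}\gap_h^k\le K^{1-1/p}\sum_h\|\bar e_h\|_p\le CH^2(\beta+H^2)\log(2K)\,K\big(\Lambda(p)^H/K\big)^{1/p}.
\]
Neither the event nor $C$ depends on $p$, so we may take the infimum. Lemma~\ref{lem:conc} now gives the theorem, since $H^2\le\sqrt H\beta$, $\sqrt\iota\le\beta$ and $\Phi\ge\sqrt K$.
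\end{proof}

\section{Proof Details for the Lower Bound}

Sections~\ref{app:programs}--\ref{app:cleaning} prove Proposition~\ref{prop:amp}. In these sections $(g,\theta)$ is fixed, constants may depend on it, and $H$ is sufficiently large.

\subsection{Programs}\label{app:programs}

A program describes the inputs given to one cube shortly before its split and to its children shortly afterwards.

\begin{definition}
A \emph{program} is a finite sequence of \emph{charging} moves followed by a finite sequence of \emph{discharging} moves. Move $j$ has a duration $\tau_j>0$, an input $u_j\ge0$, a final level $y_j>0$ and an output $o_j$. With $y_0=0$, we require
\begin{equation}\label{eq:move}
y_j<e^{-\tau_j}y_{j-1}+(1-e^{-\tau_j})u_j,\qquad 0\le o_j\le\min\{y_{j-1},y_j\},
\end{equation}
and also $y_j\le y_{j-1}$ for discharging moves. The \emph{volume} $v_j$ is $\tau_j$ for a charging move and $m\tau_j$ for a discharging move.
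\end{definition}

A program remains valid if we raise inputs, lower outputs, or \emph{rescale} it by multiplying all $u_j,y_j,o_j$ by one positive number. For a program $G$ and $p\ge0$, put
\[
U_G(p)=\sum_{j:u_j>0}v_ju_j^p,\qquad O_G(p)=\sum_{j:o_j>0}v_jo_j^p.
\]

\begin{lemma}\label{lem:onep}
For every $p\ge0$ there is a program $G$ with $O_G(p)>g\theta^pU_G(p)$.
\end{lemma}
\begin{proof}
We always take $o_j=\min\{y_{j-1},y_j\}$. First let $p>1$. Fix an integer $n$ and a number $\rho>1$ close to $1$. Charge from $0$ to $\rho^{-n}$ with input $2\rho^{-n}$ and duration $1$. Then repeatedly charge from $y$ to $\rho y$ with input $z_+y$, until the level is $1$. Finally, repeatedly discharge from $y$ to $y/\rho$ with input $z_-y$, until the level is $\rho^{-n}$. For these two kinds of move, \eqref{eq:move} reads
\[
\tau_j>\log\frac{z_+-1}{z_+-\rho}\qquad\text{and}\qquad\tau_j<\log\frac{1-z_-}{1/\rho-z_-}.
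\]
So we can use durations $(1+o(1))(\rho-1)/|z_\pm-1|$ as $\rho\to1$. Let $n\to\infty$ and then $\rho\to1$. Summing the geometric series shows that $pO_G(p)$ and $pU_G(p)$ tend to the two right-hand sides in~\eqref{eq:extremal}. Their ratio is $\Lambda(p)>g\theta^p$.

Now let $p\le1$. Charge with input $1$ for a short time $\tau$, to the level $y=(1-\tau)(1-e^{-\tau})$. Then discharge with input $0$, in many short moves and for a long total time. We have $U_G(p)=\tau$, while $O_G(p)$ can be made to approach $m\int_0^\infty(ye^{-s})^p\,ds$. This is $my^p/p$, or $\infty$ when $p=0$. As $\tau\to0$, the ratio tends to $\infty$ if $p<1$ and to $m$ if $p=1$. Feasibility and $\Lambda\le m$ give $g\theta<m$.
\end{proof}

We use the one-variable case of P\'olya's theorem~\cite{Pol28}: if a real polynomial $F$ is positive on $[0,\infty)$, then $(1+\zeta)^kF(\zeta)$ has nonnegative coefficients for all large $k$.

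\begin{lemma}\label{lem:reproduce}
There are finitely many programs $G$ and weights $w_G>0$ such that, for every $u>0$,
\begin{equation}\label{eq:reproduce}
\sum_Gw_G\sum_{j:o_j=\theta u}v_j\ \ge\ g\,W(u),\qquad\text{where}\quad W(u)=\sum_Gw_G\sum_{j:u_j=u}v_j.
\end{equation}
The largest input among these programs is $1$.
\end{lemma}
\begin{proof}
Let $G_0$ consist of two charging moves with input $1$, where $\tau_1$ is large, $o_1=0$ and $y_1=y_2=o_2=\sqrt\theta$. It satisfies $O_{G_0}(p)>g\theta^pU_{G_0}(p)$ for all $p$ above some $p_1$. By Lemma~\ref{lem:onep} and compactness, finitely many more programs suffice to cover $[0,p_1]$.

Let $\gamma=\theta^{1/(2n)}$. Round the positive inputs up, and the positive outputs down, to integer powers of $\gamma$. This leaves $G_0$ unchanged, and changes each power sum on $[0,p_1]$ by a factor between $\gamma^{p_1}$ and $\gamma^{-p_1}$. For large $n$, the rounded programs therefore still cover every $p\ge0$. In the variable $\zeta=\gamma^p$, the difference
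\[
F_G=O_G-g\zeta^{2n}U_G
\]
is a Laurent polynomial, and $\max_GF_G>0$ on $(0,1]$.

Append to each program one discharging move with input $0$, a large volume $v$, and level and output $\gamma^k$, where $k$ is chosen sufficiently large after $v$. This adds $v\zeta^k$ to $F_G$ and makes $F_G$ positive on $[1,\infty)$.

Rescaling a program by $\gamma^i$ multiplies $F_G$ by $\zeta^i$. We may thus assume that each $F_G$ is a polynomial with nonzero constant term. The lowest-order term of $F_{G_0}$ comes from $o_2$, so $F_{G_0}(0)>0$. Hence $\max_GF_G>0$ on all of $[0,1]$.

By the Weierstrass theorem, we can approximate $\max\{F_G,0\}$ uniformly on $[0,1]$ by a polynomial $f_G$ that is a square plus a positive constant. For a close enough approximation, $F=\sum_Gf_GF_G$ is positive on $[0,1]$. It is also positive on $[1,\infty)$, where every factor is positive. By P\'olya's theorem, after multiplying all the $f_G$ by one power of $1+\zeta$, they and $F$ have nonnegative coefficients.

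Give the program $G$ rescaled by $\gamma^i$ a weight equal to the coefficient of $\zeta^i$ in $f_G$, and discard zero weights. Nonnegativity of the coefficients of $F$ is exactly~\eqref{eq:reproduce}. A common rescaling makes the largest input $1$.
\end{proof}

Fix this family, and let $n_0$ be the largest number of moves in one of its programs.

\subsection{Estimates in the Hard MDP}

A \emph{site} is a dyadic cube of $\S$ of depth $J$. No leaf created in $K$ episodes is deeper than $J$, so the selected leaf depends on the state only through its site. Any sequence of $H$ sites is the trajectory of some initial state: concatenate their binary addresses. We let the adversary choose this sequence after inspecting the algorithm's tables. The whole run is deterministic, so the result is a fixed sequence of initial states.

The four quarters of the range of $x^{(1)}$, from left to right, define the \emph{sink}, \emph{work}, \emph{idle} and \emph{seed} zones. Fix one sink site and one idle site. An update of index $i>4$ is made to a cube of depth at least $2$, which lies over a single zone. The loss $1-r$ is at most $\|a\|_\infty$. It equals $\|a\|_\infty$ in the sink and work zones, and vanishes in the seed zone.

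The \emph{excess} of a leaf at step $h$ is $E(B)=\Q_h(B)-(H+1-h)$. The output of step $h$ at $x$ is
\[
e_h(x)=\min\Big\{h-1,\max_{B\text{ relevant to }x}E(B)\Big\},\qquad e_{H+1}=0.
\]
An update of index $i$ moves $E(B)$, with rate $\alpha_i$, toward the \emph{target}
\[
\text{input}+b(i)-(1-r).
\]
The first episode visits only the idle site. After it, all counts are positive, and each excess is the $\alpha_n^i$-weighted average of the targets in the leaf's history.

\begin{lemma}\label{lem:excess}
All outputs are nonnegative. Let $B$ be a leaf with count $n\ge1$.
\begin{enumerate}
\item If $B$ contains a point $(x,0)$, then the target of index $i$ in its history is at least $3/\sqrt i$, and $E(B)\ge3/\sqrt n$.
\item If $B$ is relevant to a state in the seed zone, then $E(B)\ge2/\sqrt n$.
\item Suppose $B$ is relevant to a state in the sink or work zone, and all inputs of index $i>4$ in its history are at most $c$, where $c\ge0$. Then
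\[
E(B)\le c-\Delta(B)+\Gamma/\sqrt n,\qquad\text{where }\Delta(B)=\inf_{(x,a)\in B}\|a\|_\infty.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
In item~1 the loss at index $i$ is at most $1/\sqrt i$, so the target exceeds the input by at least $3/\sqrt i$. Backward induction on $h$ gives both item~1 and the nonnegativity of outputs. In item~2 the loss is $0$ for $i>4$, and at most $1\le2/\sqrt i$ for $i\le4$. In item~3 the loss is at least $\Delta(B)-1/\sqrt i$ for $i>4$, and the input is at most $H$ for $i\le4$. So every target is at most $c-\Delta(B)+(\beta+2H+2)/\sqrt i$. In each case apply Lemma~\ref{lem:lr}.
\end{proof}

\subsection{The Schedule}

A \emph{job} is an episode that visits the idle site, then prescribed sites during an interval of steps, and then the sink site. It \emph{starts} at the first step of that interval. The prescribed sites lie in the work zone at steps $h<H$, and in the seed zone at step $H$.

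At each step $h<H$ we will declare some cubes \emph{admissible}. We build a list of jobs under two assumptions, which Section~\ref{app:cleaning} enforces.
\begin{itemize}
\item[(G1)] At every work site of a job, the algorithm selects an admissible leaf.
\item[(G2)] Episodes other than jobs neither select an admissible leaf at a work site nor visit the seed zone.
\end{itemize}
The list consists of a preparation phase followed by $n_0H$ \emph{rounds}. We build it backward in $h$, maintaining the following invariant for $H\ge h\ge2$.
\begin{itemize}
\item[(I$_h$)] In each round after the first $n_0(H-h)$, and for each $u$ with $W(u)>0$, at least $M_hW(u)$ jobs start at step $h$ and carry the label $u$. A job has at most one label. A job with label $u$ has output at least $\epsilon_hu$ at step $h$.
\end{itemize}

\paragraph{Step $H$.} Put $M_H=M$. In each round, create $\lceil MW(u)\rceil$ jobs with label $u$. There are at most $CHM$ of them in total. Let $\ell\ge2$ be minimal such that $\frac3{16}2^{\ell(d+2)}$ exceeds their number.

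There are $2^{d\ell}/4$ cubes of depth $\ell$ over the seed zone, and each must be selected $\frac344^\ell$ times before it splits. So whenever one of these jobs is played, some such cube is still contained in a leaf, whose count is below $4^\ell$. The job visits a site under that cube. By Lemma~\ref{lem:excess}, (I$_H$) holds with
\[
\epsilon_H=2^{-\ell}\ge C^{-1}(HM)^{-1/(d+2)}.
\]

\paragraph{Steps $H-1\ge h\ge2$: construction.} Assume (I$_{h+1}$), with $M_{h+1}\ge H^5$ and $\epsilon=\epsilon_{h+1}\le1$. Choose $T=4^{\ell_h}\in(M_{h+1}/4,M_{h+1}]$, and put $\nu=T/H$ and $A_h=[0,2^{-\ell_h})^{d_A}$. A cube is admissible at step $h$ if its set of actions meets $A_h$.

In each round after the first $n_0(H-h-1)$, start $\lfloor w_GM_{h+1}/\nu\rfloor$ copies of each program $G$. We call these copies \emph{units}. There are $O(H^2)$ units, and $2^{\ell_h}\ge H^{5/2}/2$. So each unit can be given its own state cube $X$ of depth $\ell_h$ in the work zone. Write $B=X\times A_h$, and fix one site in each of the $2^{d_S}$ children of $X$.

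A unit performs one move per round, as long as rounds remain. A charging move uses $\lfloor\tau_j\nu\rfloor$ jobs, all at one of the unit's sites. A discharging move uses $m\lfloor\tau_j\nu\rfloor$ jobs, grouped in list order into \emph{sweeps}. A sweep visits each of the unit's sites $2^{d_A}$ times.

If $u_j=0$, we insert new jobs into the round, with a prescribed site at step $h$ only. If $u_j>0$, we take unused jobs of that round with label $u_j$ and extend them back to step $h$. The demand for label $u$ in one round is at most $M_{h+1}W(u)$, so (I$_{h+1}$) provides enough jobs. In both cases the input at step $h$ is at least $\epsilon u_j$. These operations do not change the order of the prescribed visits at later steps.

In the preparation phase, repeat a job that visits the unit's charging site at step $h$ and then the sink. Stop when the leaf containing $B$ has count
\[
T-\sum_{j\text{ charging}}\lfloor\tau_j\nu\rfloor.
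\]
This takes at most $T$ jobs. The count exceeds $T/4$, so the leaf is then $B$ itself. By (G1) and (G2), $B$ and its children are updated by exactly the jobs of this unit. In particular, $B$ splits at the last charging job. There are only $O(T/H)$ discharging jobs, so its children do not split.

\paragraph{Steps $H-1\ge h\ge2$: analysis.} All updates in the unit's moves have index $t=T+O(T/H)$. Hence $\alpha_t=(1+O(1/H))/\nu$. Also $b(t)\ge2^{-\ell_h}\ge1-r$, so every target in move $j$ is at least $\epsilon u_j$.

We claim that after move $j$ the excess of $B$, or of each of its children, is at least $\epsilon y_j$, and that the selected leaf has excess at least $\epsilon o_j$ throughout the move. Before the first move $E(B)\ge0$, by Lemma~\ref{lem:excess}.

During a charging move,
\[
E(B)/\epsilon\ge u_j+(y_{j-1}-u_j)\prod(1-\alpha_t),
\]
where the product runs over the updates made so far in the move. The right side changes monotonically, starting from $y_{j-1}$. At the end of the move the product is $e^{-\tau_j}+O(1/H)$, so the right side exceeds $y_j$ by~\eqref{eq:move}. This proves the claim for charging moves.

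For a discharging move, put $u'=\min\{u_j,y_{j-1}\}$ and $\hat y_i=u'+(1-\alpha_T)^i(y_{j-1}-u')$. Suppose every child has excess at least $\epsilon\hat y_i$ after $i$ sweeps. Each site has $2^{d_A}$ relevant children and gets $2^{d_A}$ visits per sweep. So at each visit of the next sweep, some relevant child has not yet been updated in that sweep. The greedy rule therefore selects a child with excess at least $\epsilon\hat y_i$. Since $\alpha_t\le\alpha_T$ and $u'\le\hat y_i$, its excess after the update is at least $\epsilon\hat y_{i+1}$. Thus every child has excess at least $\epsilon\hat y_{i+1}$ after the sweep. If $u'=y_{j-1}$, then $\hat y_i=y_{j-1}\ge y_j$ throughout. Otherwise $\hat y_i\ge y_j$ for $i\le\tau_j\nu$, by~\eqref{eq:move}. The claim follows.

Since $\epsilon o_j\le1\le h-1$, the output of each job in move $j$ is at least $\epsilon o_j$. Erase the old labels, and give these jobs the label $o_j/\theta$. In each round after the first $n_0(H-h)$, every move of every program $G$ is performed by $\lfloor w_GM_{h+1}/\nu\rfloor$ units. Both $M_{h+1}/\nu$ and $\nu$ are at least $H$, so the floors cost a factor $1-O(1/H)$. By~\eqref{eq:reproduce}, (I$_h$) holds with
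\[
M_h=(1-C/H)\,g\,M_{h+1}\ge M_{h+1},\qquad\epsilon_h=\theta\epsilon_{h+1}.
\]
In particular, $C^{-1}Mg^H\le M_2\le Mg^H$ and $\epsilon_2\ge C^{-1}(HM)^{-1/(d+2)}\theta^H$.

\paragraph{Step $1$.} Choose $\sigma_1=2^{-\ell_1}\in(\epsilon_2/8,\epsilon_2/4]$, so that $\ell_1\ge2$, and let $A_1=[\sigma_1,2\sigma_1)^{d_A}$. A cube is admissible at step $1$ if its set of actions is contained in $A_1$. Extend all jobs of the last round with label $1$ back to step $1$, using one fixed work site. By (G1), each of them loses at least $\sigma_1$ at step $1$. If the list is completed, then
\begin{equation}\label{eq:regretlist}
R(K)\ge M_2W(1)\,\sigma_1\ge C^{-1}Mg^H(HM)^{-1/(d+2)}\theta^H.
\end{equation}

Including preparation, the list has at most $N=CH^3Mg^H$ jobs. It uses $O(H^3)$ pairs consisting of a step and a sink or work site.

\subsection{Steering the Selection Rule}\label{app:cleaning}

Let $\sigma=\min\{N^{-1/2},\sigma_1\}$ and $c_h=(H+1-h)\sigma/H$. Since $g\theta^2\ge1$, $d\ge2$ and $M\ge H$, we have $\sigma_1^{-2}\le Cg^H(HM)^{1/2}\le CMg^H$. Hence $\sigma^{-2}\le CH^3Mg^H$.

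In each episode after the first, until the list is finished, the adversary applies the first rule that fits.
\begin{enumerate}
\item If $e_h(\text{sink})>c_h$ for some $h\ge2$, take the largest such $h$. Visit the idle site before step $h$, and the sink from step $h$ on.
\item If the next job would select an inadmissible leaf at one of its work sites, say at step $h$, visit the idle site before step $h$, that work site at step $h$, and the sink afterwards.
\item Otherwise, play the next job.
\end{enumerate}
These rules enforce (G1) and (G2). They also ensure that whenever an episode visits the sink at step $h+1$, its input at step $h$ is at most $c_{h+1}$. We call the episodes of rules~1 and~2 \emph{cleaning} episodes.

\begin{lemma}\label{lem:clean}
There are at most $C\Gamma^{d+9}Mg^H$ cleaning episodes.
\end{lemma}
\begin{proof}
Let $B$ be the leaf that a cleaning episode selects at the step $h$ named in its rule. We claim that
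\begin{itemize}
\item[(a)] all inputs of index $i>4$ in the history of $B$ are at most $c_{h+1}$, and
\item[(b)] $E(B)\ge c_h=c_{h+1}+\sigma/H$.
\end{itemize}
Under rule~1, (b) is immediate. Also (a) holds, because a visit to the sink is always followed by the sink or by the end of the episode.

Under rule~2, $B$ is inadmissible. A job other than a preparation job for step $h$ that visits a work site at step $h$ updates an admissible cube of depth at least $\ell_h$. All descendants of such a cube are admissible. So the updates of index $i>4$ in the history of $B$ come from preparation jobs or from rule~2. Both continue to the sink, which proves (a).

For (b), the greedy rule means it is enough to find one relevant leaf with excess at least $\sigma\ge c_h$. Let $x$ be the current state. If $h\ge2$, take the leaf containing $(x,0)$. It and its ancestors are admissible, so its updates of index $i>4$ all come from jobs. Its count is therefore at most $N+4$. By Lemma~\ref{lem:excess}, its excess is at least $3/\sqrt{N+4}\ge\sigma$.

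If $h=1$, take the leaf containing $(x,a)$ for some $a\in A_1$. Its ancestors of depth less than $\ell_1$ contain $(x,0)$, so their targets are at least $3/\sqrt i\ge\sigma_1$. The deeper cubes in its history are admissible and are updated only by jobs. Their targets are at least $\epsilon_2-2\sigma_1\ge\sigma_1$. So this leaf has excess at least $\sigma_1\ge\sigma$, and the claim is proved.

Let $B$ have depth $\ell$ and count $n\ge4^{\ell-1}$. By (a), (b) and Lemma~\ref{lem:excess},
\[
\Delta(B)+\sigma/H\le\Gamma/\sqrt n\le2\Gamma\,2^{-\ell}.
\]
Thus $4^\ell\le4H^2\Gamma^2/\sigma^2$. For a given step, site and depth, at most $(2\Gamma+1)^{d_A}$ cubes satisfy the bound on $\Delta(B)$, and each is selected at most $4^\ell$ times. Summing over depths and over the $O(H^3)$ pairs of a step and a site gives at most
\[
CH^3\,\Gamma^{d_A}\,H^2\Gamma^2\sigma^{-2}\le CH^8\Gamma^{d_A+2}Mg^H
\]
cleaning episodes. Finally, $H\le\Gamma$ and $d_A\le d-1$.
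\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:amp}]
The first episode, the jobs and the cleaning episodes number at most $C\Gamma^{d+9}Mg^H$. With a sufficiently large constant in the hypothesis on $K$, the list is therefore completed. Any remaining episodes add nonnegative regret, so~\eqref{eq:regretlist} holds.
\end{proof}

\subsection{Regret Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $0<\kappa\le\kappa_0$, put
\[
\vartheta(\kappa)=\sup_{p\ge p_0}\frac{\kappa-\log\Lambda(p)}p,
\qquad\text{so that}\qquad
\frac{\Phi(H,e^{\kappa H})}{e^{\kappa H}}=e^{-\vartheta(\kappa)H}.
\]
Letting $p\to\infty$ shows that $\vartheta(\kappa)\ge0$. The supporting line gives $\vartheta(\kappa)\le\vartheta_0$, and $p_0\ge4$ gives $\vartheta(\kappa)\le\kappa/4$. By definition, $\kappa-p\vartheta(\kappa)\le\log\Lambda(p)$ for $p\ge p_0$. The same holds for $1<p<p_0$, because
\[
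\kappa-p\vartheta(\kappa)\le\log\Lambda(p_0)+(p_0-p)\vartheta_0\le\log\Lambda(p).
\]

Choose an integer $n$ with $\eta'=\kappa_0/n\le\eta/2$. For each grid point $\kappa\in\{\eta',2\eta',\dots,\kappa_0\}$, the pair
\[
g=e^\kappa,\qquad\theta=e^{-\vartheta(\kappa)-\eta'/4}
\]
is feasible and satisfies $g\theta^2\ge1$. Take $C\ge1$ and $H_0$ that work in Proposition~\ref{prop:amp} for these finitely many pairs. Put $K'=K/(C\Gamma^{d+14})$, and note that $\Gamma\le2H\beta$ for $H\ge3$.

If $K'<e^{\eta'H}$, then $\Phi\le K$ shows that the claimed lower bound is negative for large $H$. Otherwise, take the largest grid point $\kappa$ with $g^H\le K'$, and let $M=H^5K'/g^H$. Proposition~\ref{prop:amp} applies and gives
\[
R(K)\ge C^{-1}e^{-\eta'H/4}K'\,Y,\qquad\text{where }Y=(g^H/K')^{1/p_0}e^{-\vartheta(\kappa)H}.
\]
If $\kappa=\kappa_0$, then $Y\ge(\Lambda(p_0)^H/K')^{1/p_0}\ge\Phi(H,K')/K'$. If $\kappa<\kappa_0$, then $K'<g^He^{\eta'H}$, so $Y\ge e^{-\eta'H/4}\Phi(H,g^H)/g^H$. The ratio $\Phi(H,K)/K$ is nonincreasing in $K$, so in both cases $Y\ge e^{-\eta'H/4}\Phi(H,K)/K$. Therefore
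\[
R(K)\ge C^{-2}(2H\beta)^{-(d+14)}e^{-\eta'H/2}\,\Phi(H,K),
\]
which implies the theorem once $H$ is large.
\end{proof}

\section{Proof Details for the Repaired Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
Work on the event of Lemma~\ref{lem:conc}. Fix $h$, and run the filter of Definition~\ref{def:filter} with the new counts and $u_k=e_{h+1}^k$. For $(x,a)\in B$, let $Z_t$ be the value of $\Q_h(B)-Q_h^\star(x,a)-y(B)$ when $B$ has count $t$.

Suppose $B$ is created with count $s$, when its parent has count $T$ and value $Z^{\rm par}$. Let $\omega=\prod_{s<i\le t}(1-\alpha_i)\le s/t$. For $t\ge\max\{s,1\}$,
\[
Z_t=\omega\big(Z^{\rm par}+b(\max\{s,1\})\big)+\sum_{s<i\le t}\alpha_t^i\big(\xi_i+b(i)+\chi_i\big),\qquad|\chi_i|\le L/\sqrt i.
\]
For the root the same formula holds with $s=\omega=0$. The noise sum is at most $H\sqrt{\iota\alpha_t}\le2\sqrt{H^3\iota/t}$ in absolute value. The weights sum to one, so
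\[
\omega Z^{\rm par}\le Z_t\le\omega Z^{\rm par}+5\beta/\sqrt t.
\]
Suppose that $0\le Z^{\rm par}\le10\beta/\sqrt T$, which is true when the parent is the root. Since $s\le\min\{t,T\}$, we get $0\le Z_t\le15\beta/\sqrt t$. At the next split we get $Z_{4T}\le10\beta/\sqrt{4T}$, so the bounds hold at every depth by induction. A child with count $0$ also has $Z_0\ge0$. Backward induction on $h$ now gives $e_h^k\ge0$, and hence $0\le y\le H$. Using $H\le\beta$ when $n_h^k=0$,
\begin{equation}\label{eq:repairstep}
e_h^k+\gap_h^k\le y_k+C\beta/\sqrt{n_h^k+1}.
\end{equation}

Let $\Sigma=\sum_k(n_h^k+1)^{-1/2}$. A cube of depth $\ell$ contributes at most $2^{\ell+1}$ to $\Sigma$. A visit at depth greater than $\ell_0$ contributes at most $\sqrt m\,2^{-\ell_0}$. Taking $2^{\ell_0}$ within a factor $2$ of $K^{1/(d+2)}$ gives $\Sigma\le CK^{(d+1)/(d+2)}$. Each cube that splits contributes at least $3/4$ to $\Sigma$, so at most $C\Sigma$ cubes are created.

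The potential $\sum_Bn_h(B)y(B)$ does not increase at a split, because the children's counts sum to at most the parent's count. An update of index $t$ changes it by
\[
ty_k^+-(t-1)y_k=(H+1)u_k-Hy_k^+.
\]
Hence $\sum_ky_k^+\le(1+1/H)\sum_ku_k$. Except at the first visit to a cube, $y_k$ is the value $y^+$ from the previous visit to that cube. So $\sum_ky_k\le\sum_ky_k^++CH\Sigma$. Summing~\eqref{eq:repairstep} over $k$ gives
\[
\sum_k(e_h^k+\gap_h^k)\le\Big(1+\frac1H\Big)\sum_ke_{h+1}^k+C\beta K^{(d+1)/(d+2)}.
\]
Multiply by $(1+1/H)^{h-1}$ and sum over $h$. The $e$ terms telescope, leaving $\sum_{k,h}\gap_h^k\le CH\beta K^{(d+1)/(d+2)}$. Lemma~\ref{lem:conc} and $H^2\sqrt\iota\le H\beta$ complete the proof.
\end{proof}

\end{document}
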